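# Functional Scaling Laws for Every Task and Every Stable Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional scaling law (FSL) of Li, Chen, Huang, Wang and Wu describes the whole loss curve of power-law kernel regression. It was derived for an SDE model of SGD with a small learning rate. At late times it covers only some tasks and noise levels, and for random features it leaves open all tasks with source exponent $s>1$. We prove a two-sided FSL for discrete SGD that holds for every $s>0$, at all times, with either top or random features. For random features and $s\ge1$ the law contains an additional **embedding error**, whose order we determine for the actual Gaussian sketch over the entire trajectory. The learning rate need not be small: among schedules that keep a fixed margin from the edge of gradient descent, the FSL holds exactly when the risk caused by label noise stays bounded. As an application, for $s>1$ we determine the order of the best risk attainable at a given width and sample size. The resulting compute-optimal exponent has a transition at capacity exponent $\beta=2$.

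## 1 Introduction

Classical scaling laws predict the final loss from the model size and the amount of data [19, 20]. Li et al. [1] showed that in power-law kernel (PLK) regression the entire loss curve obeys such a law, once time is measured by the accumulated learning rate. The parameters of their model are the width $M$, the source exponent $s$, the capacity exponent $\beta$ and the label-noise level $\sigma$. Their theorems leave three questions.

- **Easy tasks with random features.** The random-feature law is stated for $s\le1$, and the case $s>1$ is posed as an open problem.
- **Late times.** Beyond intrinsic time $M^\beta$, the upper and lower bounds are shown to match only in three cases: $s\le1-1/\beta$; $\sigma\gtrsim1$; or $\sigma=0$ with $s\le2-1/\beta$.
- **Large steps.** The theorems concern an SDE, and the ratio of learning rate to batch size must be below a small constant.

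### 1.1 Our Contribution

We answer all three. Let $\eta_k$ and $B_k$ be the learning rate and batch size at step $k$, and let $t_k=\sum_{j<k}\eta_j$. Theorem 4.1 shows that the expected excess risk of SGD satisfies

$$
\mathcal E_k\asymp M^{-s\beta}+e(t_k)+\underbrace{g_M(t_k)}_{\text{embedding error}}+\sum_{j<k}\mathcal K_M(t_k-t_j)\,[e(t_j)+\sigma^2]\,\frac{\eta_j^2}{B_j}.\tag{1}
$$

Here $e(t)=(1+t)^{-s}$, and $\mathcal K_M$ is the finite-width forgetting kernel of [1]. For top-$M$ features, $g_M=0$. For random features, with $\bar t=\min\{1+t,M^\beta\}$,

$$
g_M(t)=\frac{\ell(\bar t)}{M\,\bar t^{\,1-1/\beta}},\qquad
\ell(x)=\begin{cases}0,&s<1,\\ \log(1+x),&s=1,\\ 1,&s>1.\end{cases}\tag{2}
$$

| | Li et al. [1] | This paper |
|---|---|---|
| Dynamics | SDE | SGD and SDE |
| Schedules | $\sup_k\eta_k/B_k$ small | admissible and stable (Definition 3.1) |
| Top-$M$ features, all times | three ranges of $(s,\sigma)$ | all $s>0$, uniformly in $\sigma$ ($\sigma\le M$ for SGD) |
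| Random features | stated for $s\le1$ | all $s>0$ |

The logarithm in (2) also corrects the endpoint $s=1$ of the random-feature theorem in [1].

For random features with $s>1$ and $\sigma\asymp1$, we then show that the best admissible schedule using $D$ samples has risk of order

$$
M^{-\beta}+D^{-\frac{s\beta}{1+s\beta}}+M^{-1/\beta}D^{-(1-1/\beta)}.
$$

The last term couples width and data, so this law does not have the additive form of [20].

### 1.2 Related Work

**Rigorous laws for sketched regression.** Lin et al. [3] prove matching bounds for $s<1$, with a geometrically decaying schedule and a random target. Chen, Zhou and Zhou [4] treat warmup–stable–decay schedules with varying batch sizes, also for $s<1$. The closest rigorous result for $s>1$ is due to Wen et al. [6]. They obtain sharp asymptotics for gradient descent, including a finite-width bias of order $M^{-1}t^{-(1-1/\beta)}$, for horizons up to about $\sqrt M$. They also analyze SGD in particular joint limits. We do not identify leading constants, but we cover all times and all stable schedules. The longer range matters: when $1<s<3-1/\beta$, the embedding error overtakes $e(t)$ only after time $\sqrt M$.

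**Deterministic equivalents.** The order of the embedding error for $s>1$ was found by Paquette et al. [2], who call it $\mathscr F_{ac}$. Their analysis replaces the random matrix by a deterministic equivalent; see also the mean-field treatment in [7]. Wang, Liu and Chen [5] add label noise and joint schedules. They relate the loss components to low-spectrum mass, and they compute risks and budget-optimal rates for the deterministic equivalent. What is new here is a proof for the random model itself, uniformly in time and in the schedule.

**Random-feature estimators.** Sufficient widths for optimal rates are known for ridge regression [11] and for general spectral methods [13]. Sharp rates for ridge regression, including saturation in the width, appear in [12].

**Schedule design.** Optimal learning-rate and batch-size schedules are studied in [6, 8, 9, 10]. The square-root batch allocation that we use in Section 5 is taken from [4, 9].

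### 1.3 Notation

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants. These may depend on $s$, $\beta$, the constants in Assumptions 2.1 and 2.2, and the parameters $\varepsilon,S$ of Definition 3.1. They do not depend on $M$, $N$, $\sigma$, the horizon or the schedule. Throughout, $M$ is larger than a constant of the same kind. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite (PSD) order. We set

$$
\tau=M^\beta,\qquad p=2-1/\beta\in(1,2).
$$

## 2 Power-Law Kernel Regression

Labels are $y=\langle\phi(x),\theta^*\rangle+\xi$, where $\xi$ is independent of $x$, centered, and has variance $\sigma^2$. The features lie in $\mathbb R^N$ with $N\le\infty$. Their second-moment matrix is $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, with nonincreasing entries. Put $z=H^{-1/2}\phi(x)$ and $b=H^{1/2}\theta^*$.

**Assumption 2.1 (Hypercontractivity).** There are $\rho_\pm>0$ such that for all square-summable $a,a'$,

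$$
\rho_-\|a\|^2\|a'\|^2\le\operatorname{Var}\big(\langle a,z\rangle\langle a',z\rangle\big)\le\rho_+\|a\|^2\|a'\|^2 .
$$

This is the moment condition in the form used in the proofs of [1]. Gaussian features satisfy it with $\rho_-=1$ and $\rho_+=2$.

**Assumption 2.2 (Capacity and difficulty).** We have $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and $b_j^2\asymp j^{-1-s\beta}$ with $s>0$. Also $N\ge(1+c_0)M$ for some $c_0\in(0,1]$.

The model is $f(x;v)=\langle v,W\phi(x)\rangle$ with $v\in\mathbb R^M$. There are two choices of $W$.

- **Top-$M$ features:** $W$ selects the first $M$ coordinates.
- **Random features:** $W$ has independent $\mathcal N(0,1/M)$ entries. This is the normalization under which the eigenvalue estimates of [1, 3] hold.

The target is deterministic. Let $X=WH^{1/2}$ and $A=X^\top X$. The nonzero eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ of $A$ are those of $WHW^\top$. The excess risk of $v$ is $\frac12\|X^\top v-b\|^2$, and the forgetting kernel is

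$$
\mathcal K_M(t)=\sum_{i=1}^M\hat\lambda_i^2e^{-2\hat\lambda_it}.
$$

## 3 One-Pass SGD and Stable Schedules

A schedule is a finite sequence $(\eta_k,B_k)_{0\le k<n}$ with $\eta_k>0$ and integers $B_k\ge1$. It may depend on $W$, but not on the training samples. SGD starts at $v_0=0$ and uses a fresh batch at every step:

$$
v_{k+1}=v_k-\frac{\eta_k}{B_k}\sum_{i=1}^{B_k}W\phi(x_{k,i})\big(f(x_{k,i};v_k)-y_{k,i}\big).
$$

Let $r_k=X^\top v_k-b$ and $\Sigma_k=\mathbb E[r_kr_k^\top\mid W]$. The expected excess risk is $\mathcal E_k=\frac12\operatorname{tr}\Sigma_k$. All these matrices act on the finite-dimensional space spanned by $b$ and the range of $A$.

Given $r_k$, the vector $r_{k+1}$ has mean $(I-\eta_kA)r_k$ and covariance $w_k\big(\mathcal N(r_kr_k^\top)+\sigma^2A^2\big)$, where

$$
w_k=\eta_k^2/B_k,\qquad \mathcal N(\Sigma)=\mathbb E\big[(z^\top\Sigma z)\,Azz^\top A\big]-A\Sigma A .
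$$

The map $\mathcal N$ is linear. Assumption 2.1 gives, for PSD $\Sigma$,

$$
\rho_-\operatorname{tr}(\Sigma)A^2\preceq\mathcal N(\Sigma)\preceq\rho_+\operatorname{tr}(\Sigma)A^2.\tag{3}
$$

Let $\Gamma_{k,j}$ multiply a matrix on both sides by $\prod_{j<l<k}(I-\eta_lA)$. Unrolling the recursion gives

$$
\Sigma_k=\Gamma_{k,-1}(bb^\top)+\sum_{j<k}w_j\,\Gamma_{k,j}\big(\mathcal N(\Sigma_j)+\sigma^2A^2\big).\tag{4}
$$

Define $F_k=\operatorname{tr}\Gamma_{k,-1}(bb^\top)$ and $K_{k,j}=\operatorname{tr}\Gamma_{k,j}(A^2)$. Let $V_k$ be the value of $\operatorname{tr}\Sigma_k$ for the pure-noise problem $b=0$, $\sigma=1$. By linearity,

$$
2\mathcal E_k=2\mathcal E_k\big|_{\sigma=0}+\sigma^2V_k.\tag{5}
$$

**Definition 3.1.** Let $\varepsilon\in(0,1]$ and $S<\infty$. A schedule is *$\varepsilon$-admissible* if $\eta_k\hat\lambda_1\le2-\varepsilon$ for all $k$. It is *$S$-stable* if $V_k\le S$ for all $k\le n$.

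Stability asks only for boundedness, with no decay and no monotonicity. It follows from explicit conditions.

**Lemma 3.2.** Consider an admissible schedule, and let $\kappa<1$.

1. If $\rho_+\sum_i\max_k\frac{\eta_k\hat\lambda_i}{B_k(2-\eta_k\hat\lambda_i)}\le\kappa$, the schedule is $S$-stable with $S=\frac{\kappa}{\rho_+(1-\kappa)}$.
2. For Gaussian features, if $\sum_i\max_k\frac{\eta_k\hat\lambda_i}{2B_k-(B_k+1)\eta_k\hat\lambda_i}\le\kappa$ and all denominators are positive, it is $S$-stable with $S=\frac\kappa{1-\kappa}$.

Part 1 contains the small-step assumption of [1]. For constant schedules, part 2 reaches the known exact mean-square stability threshold; see, for example, [17].

## 4 Functional Scaling Laws for All Tasks

### 4.1 Main Results

Let $m_*=M$ if $s<1$, $m_*=M/\log M$ if $s=1$, and $m_*=M^{1/(1+(s-1)\beta)}$ if $s>1$.

**Theorem 4.1 (FSL for SGD).** Suppose Assumptions 2.1 and 2.2 hold. The following statements hold for top-$M$ features. For random features they hold on an event of probability at least $1-e^{-cm_*}$ over $W$, where $c>0$ is a constant. The event does not depend on the schedule or on $\sigma$.

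1. For every $\varepsilon$-admissible, $S$-stable schedule, every $\sigma\in[0,M]$ and every $k\le n$, the law (1) holds.
2. The lower bound in (1) holds for every $\varepsilon$-admissible schedule, with a constant independent of $S$.
3. Conversely, suppose an admissible schedule satisfies the upper bound in (1) at $\sigma=1$, for all $k\le n$, with constant $C'$. Then it is $O(C')$-stable.

The intrinsic-time SDE of [1] is $d\nu_t=-\nabla\mathcal R(\nu_t)\,dt+\sqrt{\gamma(t)\Xi(\nu_t)}\,d\mathbf B_t$ with $\nu_0=0$. Here $\mathcal R$ is the population risk and $\Xi$ is the covariance of a one-sample gradient.

**Theorem 4.2 (FSL for the SDE).** Let $\gamma\ge0$ be bounded and measurable, and suppose the SDE has bounded risk on the pure-noise problem. Under the assumptions and on the event of Theorem 4.1, for all $\sigma\ge0$ and $t\ge0$,

$$
\mathbb E\,\mathcal R(\nu_t)-\tfrac12\sigma^2\asymp M^{-s\beta}+e(t)+g_M(t)+\int_0^t\mathcal K_M(t-u)\,[e(u)+\sigma^2]\,\gamma(u)\,du .
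$$

The constants depend on $\gamma$ only through the two assumed bounds. The second bound is automatic when $\sup\gamma$ is sufficiently small.

These theorems have the following consequences.

- **Three stages of learning.** With random features and $s>1$, the noise-free loss follows $t^{-s}$ until $t\asymp M^{1/(s-1+1/\beta)}$. It then follows $M^{-1}t^{-(1-1/\beta)}$ until $t\asymp M^\beta$, and finally stays at order $M^{-\beta}$. Top-$M$ features reach $M^{-s\beta}$.
- **The endpoint $s=1$.** The floor is $M^{-\beta}\log M$, whereas [1] states $M^{-\beta}$. The proof there uses $\sum_{j\le k}j^{-1+\beta(1-s)}\asymp k^{\beta(1-s)}$, which requires $s<1$.
- **The explicit kernel.** If $t_k\le\tau$, one may replace $\mathcal K_M(t)$ by $(1+t)^{-p}$ in (1). At later times the replacement adds at most $O(\sigma^2M^{1-\beta}+M^{-\beta\min\{s,p\}})$; see Appendix A.5. It is therefore harmless for $s\le1-1/\beta$ and bounded $\sigma$, which recovers the hard-regime theorem of [1]. For noiseless random features it is harmless for every $s$.
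- **The margin $\varepsilon$ is needed.** Take top-$M$ features and $\eta_k=2/\lambda_1$. Large enough batches make the schedule $1$-stable over any given horizon, but $F_k\ge b_1^2$ never decays.

### 4.2 Key Proof Steps

The proof rests on two propositions. The first locates the target in the spectrum of $A$. Let $P_u$ be the spectral projection of $A$ on $[0,u]$, and let $\mu(u)=\|P_ub\|^2$. Subscripts $\le m$ and $>m$ restrict a vector to those coordinates.

**Proposition 4.3 (Spectral mass).** Consider random features with $\lambda_j\asymp j^{-\beta}$ and $N\ge(1+c_0)M$, and fix any target with $\|b\|<\infty$. There are constants $c,C_1>0$ with the following property. For integers $1\le m\le d\le M/400$, put $\delta^2=\lambda_md/M$. With probability at least $1-6e^{-cd}$:

- (a) $\mu(\lambda_m/2)\lesssim\|b_{>m}\|^2+\delta^2\|\theta^*_{\le m}\|^2$;
- (b) $\|b_{>m}\|^2\lesssim\mu(C_1\lambda_m)+\delta^2\|\theta^*_{\le m}\|^2$;
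- (c) if $d=m$, then $\delta^2\|\theta^*_{\le m}\|^2\lesssim\mu(C_1\lambda_m)$.

Moreover, with probability at least $1-e^{-cM}$:

- (d) $\mu(0)\gtrsim\|b_{>M}\|^2+\lambda_M\|\theta^*_{\le M}\|^2$, and $\hat\lambda_i\asymp i^{-\beta}$ for all $i\le M$.

This explains the embedding error. Fitting the first $m$ coordinates takes weights of norm about $\|\theta^*_{\le m}\|$. Through the sketch, those weights also excite the remaining coordinates, with energy about $\|\theta^*_{\le m}\|^2m^{1-\beta}/M$. At time $t$ the relevant index is $m\asymp\bar t^{1/\beta}$.

The head–tail split follows [3]. Part (a) uses the Sylvester-equation argument of Davis and Kahan [14], in a relative form in the spirit of [15].

The second proposition controls the feedback of noise. Define the response to one injection at step $i$ by

$$
Z_{k,i}=\Gamma_{k,i}(A^2)+\sum_{i<j<k}w_j\Gamma_{k,j}\mathcal N(Z_{j,i}),\qquad R_{k,i}=\operatorname{tr}Z_{k,i}\qquad(k>i).
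$$

Define also the padded kernel $\overline{\mathcal K}(t)=\mathcal K_M(t)+\tau^{-s}(1+t)^{-p}$.

**Proposition 4.4 (Bounded response implies forgetting).** Suppose $\hat\lambda_i\asymp i^{-\beta}$. Every $\varepsilon$-admissible, $S$-stable schedule satisfies $R_{k,i}\lesssim\overline{\mathcal K}(t_k-t_i)$ for all $i<k\le n$.

The arguments in [1, 2] sum a Neumann series using a subconvolution inequality. We instead divide the equation by a slowly varying weight, an idea familiar from Wiener-type lemmas such as Jaffard's [16]. This needs no smallness assumption. The padding keeps the weight regular beyond time $\tau$, and its cost is absorbed by the approximation error.

## 5 The Embedding Error Limits Scaling Efficiency

In this section the features are random, and we work on the event of Theorem 4.1.

### 5.1 Constant Schedules

**Corollary 5.1.** For an $\varepsilon$-admissible, $S$-stable constant schedule with $\gamma=\eta/B$, for $\sigma\le M$ and $t=k\eta\ge1$,

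$$
\mathcal E_k\asymp M^{-s\beta}+t^{-s}+g_M(t)+\gamma\,t^{-(2-1/\beta)}+\gamma\sigma^2 .
$$

At $\sigma=0$ these are the loss curves of Phases Ia, II and III in [2]. They now hold up to constants for the random model, including on the boundaries between these phases.

### 5.2 Optimal Schedules

Let $\mathcal E^*(M,D)$ be the infimum of $\mathcal E_n$ over all $\varepsilon$-admissible schedules, of any length, with $\sum_kB_k\le D$.

**Theorem 5.2.** Let $s>1$ and $\sigma\asymp1$. For all sufficiently large $M$ and $D$,

$$
\mathcal E^*(M,D)\asymp M^{-\beta}+D^{-\frac{s\beta}{1+s\beta}}+M^{-1/\beta}D^{-(1-1/\beta)}.\tag{6}
$$

**Data-optimal scaling.** The rate $D^{-s\beta/(1+s\beta)}$ is attained if and only if $M\gtrsim D^{\frac{1+(s-1)\beta}{1+s\beta}}$.

**Compute-optimal scaling.** Minimizing the right side of (6) subject to $MD=C$ gives two regimes.

- If $\beta\ge2$, the optimal risk is of order $C^{-\frac\beta{2+\beta}}$, attained at $M\asymp C^{\frac1{2+\beta}}$.
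- If $1<\beta<2$, it is of order $C^{-\frac{s\beta}{2+2s\beta-\beta}}$, attained at $M\asymp C^{\frac{1+s\beta-\beta}{2+2s\beta-\beta}}$.

Both exponents are smaller than the exponent $s\beta/(2+s\beta)$ that [1] obtains for top-$M$ features. For a fixed task, meaning fixed $s\beta$, both increase with $\beta$. Thus once $s>1$, raising the capacity by lowering $\beta$ makes random features less compute-efficient.

## 6 Concluding Remarks

With one extra term, the FSL holds for every task in the PLK model, at every time, and for every admissible stable schedule. Our bounds hold up to constants and concern the risk averaged over training samples. We have not treated leading constants, non-Gaussian sketches, or spectra with $\beta\le1$.

## References

[1] B. Li, F. Chen, Z. Huang, L. Wang, L. Wu. Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. NeurIPS 2025. arXiv:2509.19189.

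[2] E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.

[3] L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. NeurIPS 2024.

[4] Z. Chen, Z. Zhou, D.-X. Zhou. Scaling laws for dynamic mini-batch SGD in sketched linear regression. arXiv:2605.24316.

[5] Y. Wang, F. Liu, Y. Chen. From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv:2609.40148.

[6] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[7] B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. ICML 2024.

[8] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup–stable–decay. arXiv:2602.06797.

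[9] J. Wang et al. Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208.

[10] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[11] A. Rudi, L. Rosasco. Generalization properties of learning with random features. arXiv:1602.04474.

[12] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. NeurIPS 2024.

[13] M. Nguyen, N. Mücke. Random feature approximation for general spectral methods. arXiv:2506.16283.

[14] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. SIAM J. Numer. Anal., 1970.

[15] M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. Proc. Amer. Math. Soc., 2020.

[16] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. Ann. Inst. H. Poincaré C, 1990.

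[17] J.-N. Wang, Z. Huang, K. Li, Z. Wang, L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

[19] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[20] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556.

[21] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Proposition 4.3

Split the coordinates into a head $h=\{1,\dots,m\}$ and a tail $f=\{j>m\}$. Write $W_h,W_f$ for the corresponding columns of $W$, and put $X_f=W_fH_f^{1/2}$. Let $\Pi$ be the orthogonal projection onto the column span of $W_h$.

**Step 1: four events.** With probability at least $1-6e^{-cd}$, the following hold.

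- (E1) $\|W_h^\top W_h-I\|\le1/4$.
- (E2) $\|X_f\|^2\lesssim(m+1)^{-\beta}$.
- (E3) $\|X_f^\top\Pi\|\lesssim\delta$.
- (E4) If $d=m$, then $\|X_f^\top\Pi v-b_f\|\gtrsim\delta\|\Pi v\|$ for all $v\in\mathbb R^M$.

Event (E1) is Lemma C.1(i) with $x=\sqrt M/20$. Event (E2) is Lemma C.1(ii) with $x=\sqrt M$, because $\operatorname{tr}H_f\lesssim(m+1)^{1-\beta}$. The same argument gives (E2) for any split $0\le m\le\min\{2M,N\}$, with failure probability $e^{-M/2}$.

For the other two events, condition on $W_h$ and choose an orthonormal basis $U_h$ of its column span. Then $G=\sqrt M\,W_f^\top U_h$ is a standard Gaussian matrix with $m$ columns. Lemma C.1(ii) with $x=\sqrt d$ gives (E3).

For (E4), write $\Pi v=U_ha$ and keep only the rows $\mathcal I=\{m+1,\dots,10m+1\}$:

$$
\|X_f^\top\Pi v-b_f\|\ge\lambda_{10m+1}^{1/2}\,\big\|M^{-1/2}G_{\mathcal I}\,a-\theta^*_{\mathcal I}\big\|.
$$

Project onto a fixed $9m$-dimensional subspace orthogonal to $\theta^*_{\mathcal I}$. This removes the target and leaves a $9m\times m$ standard Gaussian matrix. Its least singular value is at least $\sqrt m$ with probability at least $1-2e^{-m/2}$. This proves (E4).

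**Step 2: proof of (a).** Let $u=\lambda_m/2$. Let $J$ embed the head coordinates in $\mathbb R^N$, and put $Q=P_uJH_h^{1/2}$. Splitting rows into head and tail,

$$
AJH_h^{-1/2}=X^\top W_h=JH_h^{1/2}W_h^\top W_h+\begin{pmatrix}0\\X_f^\top W_h\end{pmatrix}.
$$

Apply $P_u$, which commutes with $A$:

$$
Q\,W_h^\top W_h=(P_uA)\,Q\,H_h^{-1}-P_u\begin{pmatrix}0\\X_f^\top W_h\end{pmatrix}.
$$

We have $\|P_uA\|\,\|H_h^{-1}\|\le1/2$ and $W_h=\Pi W_h$. By (E1) and (E3),

$$
\tfrac34\|Q\|\le\tfrac12\|Q\|+O(\delta),
$$

so $\|Q\|\lesssim\delta$. Since $\|P_ub\|\le\|Q\|\,\|\theta^*_h\|+\|b_f\|$, part (a) follows.

**Step 3: the fast eigenspace is close to the span of $W_h$.** Let $u=C_1\lambda_m$ and $\alpha=\|X_f\|^2/u$. By (E2), a large $C_1$ makes $\alpha$ smaller than any prescribed constant. In particular we may assume $\alpha\le1/2$.

Let the columns of $U_+$ be orthonormal eigenvectors of $XX^\top$ for all eigenvalues above $u$, so that $XX^\top U_+=U_+\Lambda$. Write $\Pi^\perp=I-\Pi$. Since $\Pi^\perp W_h=0$,

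$$
\Pi^\perp U_+=\Pi^\perp X_fX_f^\top U_+\Lambda^{-1}.
$$

Hence $\|\Pi^\perp U_+\|\le\alpha$. Multiplying the same identity by $X_f^\top$ gives

$$
\|X_f^\top\Pi^\perp U_+\|\le\alpha\|X_f^\top U_+\|\le\alpha\|X_f^\top\Pi\|+\alpha\|X_f^\top\Pi^\perp U_+\|.
$$

Therefore every $v$ in the span of $U_+$ satisfies

$$
\|\Pi v\|\ge\tfrac12\|v\|,\qquad\|X_f^\top\Pi^\perp v\|\lesssim\alpha\delta\|v\|,\tag{7}
$$

with a constant independent of $C_1$.

**Step 4: proof of (b) and (c).** We can write $(I-P_u)b=X^\top v$ with $v$ in the span of $U_+$, taking $v=0$ if that span is trivial. Put $\Delta=\mu(u)^{1/2}=\|X^\top v-b\|$.

The head rows give $\Delta\ge\lambda_m^{1/2}\|W_h^\top v-\theta_h^*\|$. By (E1) and (7), $\|W_h^\top v\|\asymp\|v\|$. Since $\delta\le\lambda_m^{1/2}$, we obtain

$$
\delta\|v\|\lesssim\Delta+\delta\|\theta_h^*\|,\qquad\delta\|\theta_h^*\|\lesssim\Delta+\delta\|v\|.\tag{8}
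$$

The tail rows give $\Delta\ge\|X_f^\top v-b_f\|$. By (E3) and (7), $\|b_f\|\le\Delta+O(\delta)\|v\|$. With the first inequality of (8), this proves (b).

If $d=m$, then (E4) and (7) give

$$
\Delta\ge\|X_f^\top\Pi v-b_f\|-\|X_f^\top\Pi^\perp v\|\ge(c'-O(\alpha))\,\delta\|v\|
$$

for a constant $c'>0$. Choose $C_1$ so that the bracket is at least $c'/2$. The second inequality of (8) then proves (c).

**Step 5: proof of (d).** Now split at $m'=\lceil(1+c_0)M\rceil\le\min\{2M,N\}$. Project onto an $(m'-1)$-dimensional subspace orthogonal to $\theta_h^*$ and apply Lemma C.1(i). With probability $1-O(e^{-cM})$, for all $v$,

$$
\|W_h^\top v-\theta_h^*\|\gtrsim\|v\|,\qquad\|W_h^\top v\|\asymp\|v\|,\qquad\|X_f\|^2\lesssim\lambda_M .
$$

The second bound is Lemma C.1(i) for $W_h^\top$ itself, and the third is (E2).

Let $v$ minimize $\Delta=\|X^\top v-b\|$, so that $\Delta^2=\mu(0)$. The head rows give first $\lambda_M^{1/2}\|v\|\lesssim\Delta$ and then $\lambda_M^{1/2}\|\theta_h^*\|\lesssim\Delta$. The tail rows give $\|b_f\|\le\Delta+\|X_f\|\|v\|\lesssim\Delta$. Since $b_j^2\le\lambda_M|\theta_j^*|^2$ for $M<j\le m'$, the bound on $\mu(0)$ follows.

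The eigenvalue estimate is known [3]. It also follows from three bounds.

- The head part of $XX^\top$ has rank at most $m$, so $\hat\lambda_{m+1}\le\|X_f\|^2\lesssim(m+1)^{-\beta}$ for $0\le m<M$.
- For $m\le M/400$, (E1) gives $\hat\lambda_m\ge\frac34\lambda_m$.
- For larger $m$, the split at $m'$ gives $\hat\lambda_m\ge\hat\lambda_M\gtrsim\lambda_{m'}\asymp m^{-\beta}$.

Each of the $O(M)$ events used here fails with probability $O(e^{-cM})$. A union bound, with a smaller $c$, completes the proof. ∎

### A.2 Signal Learning

For $x\ge1$ define $\Phi(x)=x^{-s}+M^{-1}\ell(x)\,x^{-(1-1/\beta)}$, taking $\ell=0$ for top-$M$ features. Then $\Phi(\bar t)\asymp\tau^{-s}+e(t)+g_M(t)$, and

$$
\Phi(x')\lesssim\Phi(x)\lesssim(x'/x)^{s+1}\Phi(x')\qquad(1\le x\le x').\tag{9}
$$

**Lemma A.1.** For top-$M$ features, and for random features with probability at least $1-e^{-cm_*}$, we have $\hat\lambda_i\asymp i^{-\beta}$ and

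$$
\mu(u)\asymp\Phi(x_u),\qquad x_u=\min\{1+1/u,\tau\},\qquad\text{for all }u>0.
$$

*Proof.* Assumption 2.2 gives $\|b_{>m}\|^2\asymp m^{-s\beta}$ for $1\le m\le M$. For top-$M$ features, $\mu(u)$ is the sum of $b_j^2$ over the indices with $j>M$ or $\lambda_j\le u$, so the claim is immediate.

Now consider random features. The quantity $\|\theta^*_{\le m}\|^2$ has order $m^{(1-s)\beta}$, $\log(1+m)$ or $1$, according as $s<1$, $s=1$ or $s>1$. Hence

$$
\|b_{>m}\|^2+\lambda_m\frac mM\|\theta^*_{\le m}\|^2\asymp\Phi(m^\beta)\qquad(1\le m\le M).
$$

Let $d_*=\lfloor c_*m_*\rfloor$ for a small constant $c_*\le1/400$. In each of the three cases, the definition of $m_*$ gives

$$
\lambda_m\frac{d_*}M\|\theta^*_{\le m}\|^2\lesssim c_*\|b_{>m}\|^2\qquad(m\le d_*).\tag{10}
$$

Apply Proposition 4.3 to every $m\le M/400$ with $d=\max\{m,d_*\}$, and include part (d). The failure probabilities sum to at most $e^{-cm_*}$, after decreasing $c$. On the remaining event,

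$$
\mu(\lambda_m/2)\lesssim\Phi(m^\beta)\lesssim\mu(C_1\lambda_m)\quad(m\le M/400),\qquad\mu(0)\gtrsim\Phi(\tau).
$$

For $m\ge d_*$ this follows from (a), (b) and (c). For $m<d_*$ it follows from (a), (b) and (10), where a small $c_*$ lets us absorb the last term of (b).

To bound $\mu(u)$ above, take the largest $m\le M/400$ with $u\le\lambda_m/2$. Then $m^\beta\asymp x_u$. If there is no such $m$, then $x_u\asymp1$, and we use $\mu(u)\le\|b\|^2$.

To bound $\mu(u)$ below, take the smallest $m\le M/400$ with $C_1\lambda_m\le u$. Again $m^\beta\asymp x_u$. If there is no such $m$, then $x_u\asymp\tau$, and we use $\mu(u)\ge\mu(0)$. Monotonicity of $\mu$ and (9) finish the proof. ∎

From now on we work on the event of Lemma A.1, which is the event in Theorem 4.1. An admissible schedule has $\eta_j\le\bar\eta:=2/\hat\lambda_1\lesssim1$, and hence $w_j\lesssim\eta_j$. We use the elementary bound

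$$
(1-y)^2\le e^{-\varepsilon y}\qquad(0\le y\le2-\varepsilon).\tag{11}
$$

**Lemma A.2.** Every admissible schedule satisfies $F_k\asymp\Phi(\bar t_k)$.

*Proof.* The case $k=0$ is $\|b\|^2\asymp1$, so let $t=t_k>0$. We have $F_k=\int\prod_{l<k}(1-\eta_lx)^2\,d\mu(x)$, where $d\mu$ includes the atom at zero.

For $x\le1/(2+2t)$, we have $\prod_l(1-\eta_lx)\ge1-tx\ge1/2$. Thus $F_k\ge\frac14\mu\big(1/(2+2t)\big)\gtrsim\Phi(\bar t)$.

In the other direction, (11), Lemma A.1 and (9) give

$$
F_k\le\int e^{-\varepsilon tx}d\mu(x)=\int_0^\infty e^{-y}\mu\Big(\frac y{\varepsilon t}\Big)dy\lesssim\Phi(\bar t)\int_0^\infty e^{-y}(1+y)^{s+1}dy.\qquad∎
$$

### A.3 The Forgetting Kernel

Since $\hat\lambda_i\asymp i^{-\beta}$,

$$
\mathcal K_M(t)\lesssim(1+t)^{-p}\quad(t\ge0),\qquad\mathcal K_M(t)\asymp(1+t)^{-p}\quad(t\le\tau).\tag{12}
$$

For the upper bound, the terms with $i\le(1+t)^{1/\beta}$ are each $O((1+t)^{-2})$, and the others are $O(i^{-2\beta})$. For the lower bound, keep the indices $i\asymp(1+t)^{1/\beta}$.

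We will also use that every nonincreasing $\psi\ge0$ satisfies

$$
\sum_{j<k}\eta_j\psi(t_k-t_j)\le\int_0^{t_k}\psi.\tag{13}
$$

**Lemma A.3.** For an admissible schedule and $u=t_k-t_j$,

$$
K_{k,j}\lesssim\mathcal K_M(u)\lesssim K_{k,j}+\mathbf 1_{\{u>\tau\}}e^{-2\sqrt u}.
$$

*Proof.* We have $K_{k,j}=\sum_i\hat\lambda_i^2\prod_{j<l<k}(1-\eta_l\hat\lambda_i)^2$. The steps in the product sum to $u-\eta_j$.

If $\hat\lambda_i\le\hat\lambda_1/2$, then $\eta_l\hat\lambda_i\le1$, so the product is $\lesssim e^{-2\hat\lambda_iu}$. There are $O(1)$ other modes, and by (11) each contributes $O(e^{-\varepsilon\hat\lambda_1u/2})$. This is $O(\mathcal K_M(u))$, because some index $i=O(1)$ has $2\hat\lambda_i\le\varepsilon\hat\lambda_1/2$. The first inequality follows.

For the second, use $1-y\ge e^{-y-y^2}$ on $[0,1/2]$. If $\hat\lambda_i\le\hat\lambda_1/4$, the product is at least $\exp(-2\hat\lambda_iu-2\bar\eta\hat\lambda_i^2u)$.

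When $u\le\tau$, choose $m\asymp(1+u)^{1/\beta}$ with $2m\le M$ and $\hat\lambda_m\le\hat\lambda_1/4$. The modes $m\le i\le2m$ give $K_{k,j}\gtrsim(1+u)^{-p}$.

When $u>\tau$, the modes with $\hat\lambda_i\le u^{-1/2}$ contribute to $K_{k,j}$ at least a constant times their contribution to $\mathcal K_M(u)$. The other modes contribute $O(e^{-2\sqrt u})$ to $\mathcal K_M(u)$. ∎

**Lemma A.4.** The function $\chi=-(\log\overline{\mathcal K})'$ satisfies $0\le\chi(t)\lesssim1/\min\{1+t,\tau\}$. For $1\le a\le T/2$,

$$
\int_a^{T-a}\overline{\mathcal K}(u)\,\overline{\mathcal K}(T-u)\,du\lesssim\big(a^{1-p}+\tau^{1-p}\log\tau\big)\,\overline{\mathcal K}(T).
$$

*Proof.* The function $\overline{\mathcal K}$ is a sum of decreasing log-convex functions. It is therefore decreasing and log-convex, so $\chi$ is nonnegative and nonincreasing. We have $\chi(0)\le\max\{2\hat\lambda_1,p\}$. For $0<t\le\tau$, (12) gives

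$$
\chi(t)\le\frac2t\log\frac{\overline{\mathcal K}(t/2)}{\overline{\mathcal K}(t)}\lesssim\frac1t .
$$

Together with monotonicity, this proves the first claim.

For the integral, by symmetry it suffices to consider $u\le T/2$. We have $\overline{\mathcal K}(T-u)\lesssim\overline{\mathcal K}(T)$ in each of two cases.

- If $u\le\tau$, the logarithm of the ratio is at most $u\chi(T-u)\le u\chi(u)\lesssim1$.
- If $T\ge C_2\tau\log\tau$ with $C_2$ large, then $\mathcal K_M(T/2)\le e^{-\hat\lambda_MT/2}\mathcal K_M(T/4)\lesssim\tau^{-s}T^{-p}$. Hence $\overline{\mathcal K}(T/2)\lesssim\overline{\mathcal K}(T)$.

These cases contribute at most a constant times $\overline{\mathcal K}(T)\int_a^\infty\overline{\mathcal K}\lesssim a^{1-p}\,\overline{\mathcal K}(T)$.

It remains to treat $\tau<u\le T/2$ with $T<C_2\tau\log\tau$. The integrand is log-convex and symmetric about $T/2$, so it is nonincreasing on $[0,T/2]$. By the first case it is therefore at most $\overline{\mathcal K}(\tau)\overline{\mathcal K}(T-\tau)\lesssim\tau^{-p}\,\overline{\mathcal K}(T)$. The range of integration has length $O(\tau\log\tau)$. ∎

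### A.4 Proof of Proposition 4.4

**Lemma A.5 (Comparison).** We have $V_k=\sum_{j<k}R_{k,j}w_j$. Moreover, suppose PSD matrices $Y_k$ and numbers $a_j\ge0$ satisfy

$$
Y_k\preceq\sum_{j<k}w_j\Gamma_{k,j}\big(\mathcal N(Y_j)+a_jA^2\big)\qquad\text{for all }k.
$$

Then $\operatorname{tr}Y_k\le\sum_{j<k}R_{k,j}w_ja_j$.

*Proof.* The matrices $\sum_{j<k}w_ja_jZ_{k,j}$ satisfy the recursion with equality. The maps $\Gamma_{k,j}$ and $\mathcal N$ preserve the PSD order, so these matrices dominate $Y_k$ by induction. Taking $a_j=1$ and comparing with (4) gives the formula for $V_k$. ∎

Fix the injection step $i$. Let $L$ be a large constant, to be chosen below, and assume $\tau\ge L$. Define the nonincreasing weight $\omega_k=\overline{\mathcal K}(t_k-t_i+L)$.

**Step 1: the weight varies slowly.** We claim that

$$
\zeta:=\max_k\sum_{i<j<k}w_jK_{k,j}\Big(\frac{\omega_j}{\omega_k}-1\Big)\lesssim L^{-1/2}+L^{(1-p)/2}+\tau^{1-p}\log\tau,\tag{14}
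$$

with a constant independent of $L$ and $S$.

Put $T=t_k-t_i+L$ and $u_j=t_k-t_j\le T-L$. Then $\omega_k=\overline{\mathcal K}(T)$ and $\omega_j=\overline{\mathcal K}(T-u_j)$. By Lemma A.3, $w_jK_{k,j}\lesssim\eta_j\overline{\mathcal K}(u_j)$.

If $u_j\le\sqrt L$, the bound on $\chi$ gives $\omega_j/\omega_k-1\lesssim L^{-1/2}$. By (13), these terms sum to $O(L^{-1/2})$.

For the other terms, note that $\log\overline{\mathcal K}$ is Lipschitz and $u_j-u_{j+1}=\eta_j\le\bar\eta$. Hence

$$
\eta_j\overline{\mathcal K}(u_j)\,\overline{\mathcal K}(T-u_j)\lesssim\int_{u_{j+1}}^{u_j}\overline{\mathcal K}(u)\,\overline{\mathcal K}(T-u)\,du .
$$

These intervals have disjoint interiors. For large $L$ they lie in $[a,T-a]$ with $a=\sqrt L/2$. Lemma A.4 now gives (14).

**Step 2: the weighted equation.** Put $\tilde Z_k=Z_{k,i}/\omega_k$ and $x=\max_{i<k\le n}\operatorname{tr}\tilde Z_k$, which is finite. Dividing the equation for $Z_{k,i}$ by $\omega_k$ gives $\tilde Z_k=Y_k+E_k$, where

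$$
Y_k=\sum_{i<j<k}w_j\Gamma_{k,j}\mathcal N(\tilde Z_j),\qquad
E_k=\frac{\Gamma_{k,i}(A^2)}{\omega_k}+\sum_{i<j<k}\Big(\frac{\omega_j}{\omega_k}-1\Big)w_j\Gamma_{k,j}\mathcal N(\tilde Z_j).
$$

Both matrices are PSD. By Lemma A.3 and the boundedness of $\chi$, we have $K_{k,i}/\omega_k\le C_L$ for a constant $C_L$ depending on $L$. So (3) gives

$$
\operatorname{tr}E_k\le y:=C_L+\rho_+\zeta x .
$$

It follows that $\mathcal N(\tilde Z_j)\preceq\mathcal N(Y_j)+\rho_+yA^2$. Apply Lemma A.5, with $Y_k=0$ for $k\le i$. Stability gives $\operatorname{tr}Y_k\le\rho_+yV_k\le\rho_+Sy$, and therefore

$$
x\le(1+\rho_+S)(C_L+\rho_+\zeta x).
$$

By (14), we can choose $L$, and then the lower bound on $M$, so that $(1+\rho_+S)\rho_+\zeta\le1/2$. Then $x\le2(1+\rho_+S)C_L$. Finally, $R_{k,i}\le x\,\omega_k\le x\,\overline{\mathcal K}(t_k-t_i)$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

**Lower bound.** By (3) and (4), $\operatorname{tr}\Sigma_j\ge F_j$, and so

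$$
2\mathcal E_k\ge F_k+\sum_{j<k}K_{k,j}(\rho_-F_j+\sigma^2)w_j .
$$

Lemma A.2 gives $F_k\gtrsim\Phi(\bar t_k)$ and $F_j\gtrsim e(t_j)$. By Lemma A.3 and (13), replacing $K_{k,j}$ by $\mathcal K_M(t_k-t_j)$ costs a constant factor and an additive term $O\big((1+\sigma^2)e^{-\sqrt\tau}\big)$. For $\sigma\le M$ this term is $\lesssim\tau^{-s}\lesssim F_k$. Stability was not used, so this also proves part 2.

**Upper bound.** We treat the two terms of (5) separately. By (3), (4), stability and Lemma A.3,

$$
V_k\le(1+\rho_+S)\sum_{j<k}K_{k,j}w_j\lesssim\sum_{j<k}\mathcal K_M(t_k-t_j)w_j .
$$

For $\sigma=0$, apply Lemma A.5 to $Y_k=\Sigma_k-\Gamma_{k,-1}(bb^\top)$ with $a_j=\rho_+F_j$. Proposition 4.4 and Lemma A.2 then give

$$
\mathcal E_k\big|_{\sigma=0}\lesssim\Phi(\bar t_k)+\sum_{j<k}\overline{\mathcal K}(t_k-t_j)\big[\tau^{-s}+e(t_j)+g_M(t_j)\big]w_j .
$$

By (13), the term $\tau^{-s}$ and the padding in $\overline{\mathcal K}$ each contribute $O(\tau^{-s})$. The terms involving $g_M$ contribute $O(g_M(t_k))$, for the following reasons.

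- If $t_j\ge t_k/2$, then $g_M(t_j)\lesssim g_M(t_k)$, and the weights sum to $O(1)$.
- If $t_j<t_k/2$, then $g_M(t_j)\le\ell(\bar t_k)/M$. The weights sum to $O((1+t_k)^{1-p})$, and $(1+t_k)^{1-p}\le\bar t_k^{-(1-1/\beta)}$.

What remains is the right side of (1). This proves part 1. The upper bound did not use $\sigma\le M$.

**Converse.** At $\sigma=1$ the right side of (1) is $O(1)$, by (12) and (13). By (5), $V_k\le2\mathcal E_k$. This proves part 3. ∎

**Proof of Theorem 4.2.** By Itô's formula, the second moment of $X^\top\nu_t-b$ solves

$$
\dot\Sigma=-A\Sigma-\Sigma A+\gamma\big(\mathcal N(\Sigma)+\sigma^2A^2\big).
$$

Take $\eta_k=\eta$ and $w_k=\int_{k\eta}^{(k+1)\eta}\gamma$ in (4). As $\eta\to0$, this scheme converges to the solution of the linear ODE, uniformly on any finite horizon. On that horizon it is therefore admissible and stable for small $\eta$, with constants independent of the horizon. The proof of the upper bound used the weights $w_j$ only through (4) and $0\le w_j\lesssim\eta_j$. So the upper bound passes to the limit.

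For the lower bound, Lemma A.2 gives $\|e^{-tA}b\|^2\asymp\Phi(\bar t)$ in the limit. Duhamel's formula and (3) give

$$
\operatorname{tr}\Sigma_t\ge\|e^{-tA}b\|^2+\int_0^t\mathcal K_M(t-u)\big(\rho_-\|e^{-uA}b\|^2+\sigma^2\big)\gamma(u)\,du .
$$

The kernel here is exactly $\mathcal K_M$, so no restriction on $\sigma$ is needed.

Finally, $\int_0^\infty\mathcal K_M=\frac12\operatorname{tr}A$. Hence the pure-noise solution has trace at most $1/\rho_+$ whenever $\rho_+\operatorname{tr}(A)\sup\gamma\le1$. ∎

**The explicit kernel.** By (12), replacing $\mathcal K_M(u)$ by $(1+u)^{-p}$ matters only at lags $u>\tau$. At those lags the label-noise terms sum to $O(\sigma^2\tau^{1-p})$. For the terms with $e(t_j)$, separate $t_j>\tau$ from $t_j\le\tau$. They sum to $O\big(\tau^{-s}+\tau^{-p}\int_0^\tau e\big)=O(\tau^{-\min\{s,p\}})$, as claimed in Section 4.1.

## B Proofs for Section 5

The functions $\log\mathcal K_M$ and $\log e$ are Lipschitz, and the steps are bounded. The sums below are therefore comparable to the corresponding integrals.

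**Proof of Corollary 5.1.** The sum in (1) is comparable to $\gamma\int_0^t\mathcal K_M(t-u)[e(u)+\sigma^2]\,du$. The label-noise part has order $\gamma\sigma^2$.

Splitting at $t/2$ bounds the other part by a constant times

$$
\gamma e(t)+\gamma t^{-p}\int_0^te\lesssim t^{-s}+\gamma t^{-p}.
$$

Restricting to $u\le1$ bounds it below by a constant times $\gamma\mathcal K_M(t)$. For $t\le\tau$ this has order $\gamma t^{-p}$. For $t>\tau$ the term is negligible, since $\gamma t^{-p}\lesssim\tau^{-1}\lesssim M^{-s\beta}+g_M(t)$. ∎

**Proof of Theorem 5.2.** For real $m\in[1,M]$ put

$$
\Psi(m)=m^{-s\beta}+\frac{m^{1-\beta}}M+\frac mD .
$$

*Lower bound.* Take any admissible schedule and put $m=\bar t_n^{1/\beta}$. If $t_n\le1$, then $\mathcal E_n\gtrsim1$ and there is nothing to prove. Otherwise, Cauchy–Schwarz and (12) give

$$
\sum_{j<n}\mathcal K_M(t_n-t_j)\frac{\eta_j^2}{B_j}\ge\frac1D\Big(\sum_{j<n}\eta_j\sqrt{\mathcal K_M(t_n-t_j)}\Big)^2\gtrsim\frac1D\Big(\int_0^{\min\{t_n,\tau\}}(1+u)^{-p/2}du\Big)^2\gtrsim\frac mD .
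$$

By part 2 of Theorem 4.1, $\mathcal E_n\gtrsim\Psi(m)$.

The middle term of $\Psi$ is at least $M^{-\beta}$. Weighted AM–GM, applied to the first and third terms, gives the second term of (6). Applied to the second and third terms, it gives the last term of (6).

*Upper bound.* Let

$$
m=\min\Big\{M,\ \max\big\{D^{1/(1+s\beta)},(D/M)^{1/\beta}\big\}\Big\}.
$$

Then $\Psi(m)$ is at most a constant times the right side of (6). Take $n=\lceil m^\beta\rceil$, which is at most $D/2$ for large $M$ and $D$.

Take a constant $\eta\asymp1$ with $\eta\hat\lambda_1\le1$ and $\rho_+\eta\operatorname{tr}A\le1/2$. By Lemma 3.2, any choice of batch sizes gives an admissible, $(1/\rho_+)$-stable schedule. Put

$$
a_j=\sqrt{\mathcal K_M(t_n-t_j)},\qquad B_j=\Big\lceil\frac{D\,a_j}{2\sum_la_l}\Big\rceil .
$$

Then $\sum_jB_j\le D/2+n\le D$. The sum in (1) is $\lesssim D^{-1}\big(\sum_j\eta a_j\big)^2\lesssim m/D$. Since $\bar t_n\asymp m^\beta$, Theorem 4.1 gives $\mathcal E_n\lesssim\Psi(m)$. ∎

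**Optimal allocations.** The last term of (6) is at most the second exactly when $M\ge D^{(1+(s-1)\beta)/(1+s\beta)}$. In that case the first term is also at most the second, because $1+(s-1)\beta\ge s$. This proves the data-optimal statement.

With $D=C/M$, the three terms of (6) become

$$
M^{-\beta},\qquad(M/C)^{\frac{s\beta}{1+s\beta}},\qquad C^{-(1-1/\beta)}M^{1-2/\beta}.
$$

If $\beta\ge2$, the first decreases in $M$ and the third is nondecreasing. They are equal at $M=C^{1/(2+\beta)}$, where the second is smaller because $s>1$.

If $\beta<2$, the second increases and the third decreases. They are equal at the data-optimal width above, where the first is smaller. Solving $MD=C$ gives the stated exponents.

## C Auxiliary Lemmas

**Lemma C.1 (Gaussian matrices [18, 21]).** Let $G$ be an $n_1\times n_2$ matrix with independent standard Gaussian entries, and let $x\ge0$.

(i) If $n_2\le n_1<\infty$, then with probability at least $1-2e^{-x^2/2}$ all singular values of $G$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$.

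(ii) For a fixed diagonal matrix $\Lambda$ with finite Frobenius norm, and $n_1\le\infty$, with probability at least $1-e^{-x^2/2}$,

$$
\|\Lambda G\|\le\|\Lambda\|_F+\|\Lambda\|(\sqrt{n_2}+x).
$$

Part (ii) is the Chevet–Gordon inequality combined with Gaussian concentration. The case $n_1=\infty$ follows by truncation.

**Proof of Lemma 3.2.** For $q_j\in[0,1)$ and $a_j\ge0$, telescoping gives

$$
\sum_{j<k}a_j\prod_{j<l<k}q_l\le\max_j\frac{a_j}{1-q_j}.
$$

For part 1, apply this to each mode with $q_j=(1-\eta_j\hat\lambda_i)^2$ and $a_j=w_j\hat\lambda_i^2$. It gives $\sum_jK_{k,j}w_j\le\kappa/\rho_+$. By (3) and (4),

$$
\max_kV_k\le\frac{\kappa}{\rho_+}\big(\rho_+\max_kV_k+1\big),
$$

which is the claim.

For part 2, Gaussian features have $\mathcal N(\Sigma)=\operatorname{tr}(\Sigma)A^2+A\Sigma A$. In the eigenbasis of $A$, the diagonal entries of the pure-noise second moment therefore satisfy

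$$
c_{i,k+1}=q_{i,k}\,c_{i,k}+w_k\hat\lambda_i^2(V_k+1),\qquad q_{i,k}=(1-\eta_k\hat\lambda_i)^2+w_k\hat\lambda_i^2 .
$$

Positivity of the denominators means that $q_{i,k}<1$. The same telescoping bound, summed over $i$, gives $\max_kV_k\le\kappa(\max_kV_k+1)$. ∎
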